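# High Confidence Off-Policy Evaluation from Adaptively Collected Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The trajectories available for evaluating a new policy were often logged by a system that was itself learning, so that each behavior policy depends on earlier data. We determine how tight a lower confidence bound on the new policy's expected return can then be. For every convex assumption on how the behavior policies cover the new policy, every sample size $n$, and every confidence of at least 90%, we find the optimal gap to within a factor of 12. It is the value of an online allocation problem. If importance weights relative to the mixture of all behavior policies are bounded, an explicit bound attains the rate $n^{-1/2}$, even when no single behavior policy covers the new one. If only their second moment is bounded, the optimal rate falls from $n^{-1/2}$ to $n^{-1/3}$, even when the learning rule is known.

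## Introduction

This paper determines how much can be certified about an *evaluation policy* when the *behavior policies* that produced the data were chosen adaptively. Thomas, Theocharous, and Ghavamzadeh (2015) showed how independent trajectories from several behavior policies yield a lower confidence bound on an evaluation policy's performance. Acting on such bounds destroys the independence. In their marketing study, for example, the last batch of data comes from a policy that was deployed after the earlier batches had been examined.

With behavior policies fixed in advance, the problem is well understood. The data can be treated as a sample from the mixture of those policies, so it suffices that they cover the evaluation policy together (Veach and Guibas 1995; Agarwal et al. 2017; Kallus, Saito, and Uehara 2021). With adaptive policies, valid bounds are available (Waudby-Smith et al. 2024), but they weight each trajectory by its own behavior policy alone. Adaptivity is known to have a cost in linear regression (Khamaru et al. 2021; Lattimore 2023). We know of no general account of its cost in off-policy evaluation.

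Our answer is that adaptivity makes one kind of information useless: the probabilities that *later* behavior policies assign to *earlier* trajectories. We construct valid bounds that never consult these probabilities, and we prove that no other valid method improves on them by more than a constant factor (Thm. 2). This is an adaptive counterpart of the theory of linear estimators over convex classes (Donoho and Liu 1991; Juditsky and Nemirovski 2009). Related minimax results for a single behavior policy are due to Ma et al. (2022).

We first construct the estimates and a concentration inequality for them, and then prove optimality. Three case studies follow. The first finds the optimal gap for every distribution of the mixture's importance weights. The second shows that the rate $n^{-1/3}$ already arises for a simple, known learning rule. The third shows that in bandit problems of size $N$ the worst-case price of adaptivity is a factor $N^{1/4}$, up to a logarithm.

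## Preliminaries

A *trajectory*, $\tau$, is a sequence of at most $T$ observations, actions, and rewards, with return $R(\tau)\in[0,1]$. Policies and the environment may depend on the whole history of the episode. For a policy $\pi$, let $\pi(\tau)$ be the product of its action probabilities along $\tau$. The probability of $\tau$ is $\pi(\tau)e(\tau)$, where $e$ depends only on the environment, which is unknown and the same in every episode. We fix an evaluation policy, $\pi$, with performance $\rho:=\mathbb E_\pi[R]$.

In episode $i$, a *logger* chooses a behavior policy, $\pi_i$, from the earlier trajectories and a random seed. It then runs $\pi_i$ to obtain $\tau_i$. The logger is *oblivious* if it ignores the trajectories. An *instance* consists of an evaluation policy, an environment, and a logger. All sets, including the set of seeds, are finite but may be arbitrarily large.

A *bound*, $\rho_-$, is a possibly randomized function of $\pi$ and $\mathcal D=\{(\tau_i,\pi_i)\}_{i=1}^n$. It sees each behavior policy in full, but is not told how that policy was chosen. Throughout,
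$$0<\delta\le 1/10,\qquad L:=\ln(1/\delta).$$
A bound is *valid* if $\Pr(\rho_-\le\rho)\ge1-\delta$ in every instance.

For $\tau$ with $\pi(\tau)>0$, define its *coverage path*, $u=(u_1,\dots,u_n)$, and its *pooled coverage*, $U$, by
$$u_i(\tau):=\frac{\pi_i(\tau)}{\pi(\tau)},\qquad U(\tau):=\sum_{i=1}^n u_i(\tau).$$
Thus $1/u_i$ is the ordinary importance weight, and $n/U$ is the importance weight relative to the mixture of the behavior policies. The symbols $\mathbb E_\pi$ and $\Pr_\pi$ refer to a fresh trajectory from $\pi$, with everything computed from $\mathcal D$ held fixed.

A *design* is a finitely supported distribution $F$ on $[0,\infty)^n$ with $\mathbb E_F[u_i]\le1$ for all $i$. The *realized design*, $F_{\mathcal D}$, is the distribution of $u(\tau)$ under $\Pr_\pi$. It is random and in general unobserved. A coverage assumption is a set, $\mathcal C$, of designs. Exploration floors, bounds on importance weights, and bounds on their moments or tails all give convex sets.

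The *optimal gap*, $G(\mathcal C)$, is the infimum of those $\varepsilon$ for which some valid bound satisfies
$$\Pr\big(F_{\mathcal D}\in\mathcal C\ \text{ and }\ \rho_-<\rho-\varepsilon\big)\le\delta$$
in every instance. The bound must therefore always be safe, and it must be tight when the assumption holds. We define $G^0(\mathcal C)$ in the same way, with both requirements imposed only for oblivious loggers.

## Generating Estimates of $\rho$

Let $h_i(\tau)\ge0$ be weights that vanish where $u_i(\tau)=0$. We call them *predictable* if the function $h_i$ is determined by the seed and $\tau_1,\dots,\tau_{i-1}$. In particular, $h_i$ may depend on $\pi_1,\dots,\pi_i$. Define
$$X_i:=\frac{h_i(\tau_i)}{u_i(\tau_i)}R(\tau_i),$$
with $X_i:=0$ if $\pi(\tau_i)=0$. Given the past, $\tau_i=\tau$ has probability $u_i(\tau)\pi(\tau)e(\tau)$ whenever $\pi(\tau)>0$. So, with the convention $0/0=0$,
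$$\mathbb E[X_i\mid\text{past}]=\mathbb E_\pi[Rh_i],\qquad \mathbb E[X_i^2\mid\text{past}]=\mathbb E_\pi[R^2h_i^2/u_i].\tag{1}$$

Write $H:=\sum_{i=1}^n h_i$. If $H\le1$ everywhere, the conditional means sum to at most $\rho$, whatever the logger does. Each possible trajectory thus has one unit of weight to spend over the episodes. Spending it when $u_i$ is small causes variance, and leaving it unspent causes bias.

A *rule* is a sequence of functions $h_i(u_1,\dots,u_i)\ge0$ that vanish when $u_i=0$ and satisfy $H\le1$ on every path. Applying a rule to $u(\tau)$ gives predictable weights. Its bias and variance costs under a design $F$ are
$$B(F,h):=\mathbb E_F[1-H],\qquad V(F,h):=\mathbb E_F\Big[\sum_{i=1}^n h_i^2/u_i\Big].$$

Our main example is the *cap rule* at level $c>0$. With $U_i:=u_1+\dots+u_i$ and $U_0:=0$, it is
$$h_i:=\frac{\min\{U_i,c\}-\min\{U_{i-1},c\}}{c}.$$
It uses the first $c$ units of coverage that each trajectory receives and discards the rest. Since $h_i\le u_i/c$ and $H=\min\{1,U/c\}$, we have $\sum_i h_i^2/u_i\le 1/c$ on every path, and
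$$B(F,h)\le\Pr\nolimits_F(U<c),\qquad V(F,h)\le 1/c.\tag{2}$$
Its closest relatives are the decorrelation weights of Deshpande et al. (2018) and the soft local times of Popov and Teixeira (2015).

## Concentration Inequality

Three existing approaches are relevant.

**Per-episode weights:** Thomas, Theocharous, and Ghavamzadeh (2015) bound the means of the variables $R(\tau_i)/u_i(\tau_i)$. Sharper tools are now known for independent data (Vlassis and Thomas 2026; Ming et al. 2026), and betting methods handle sequential data (Karampatziakis, Mineiro, and Ramdas 2021; Waudby-Smith et al. 2024). But if $R\equiv1$ and each behavior policy covers only half of the probability mass of $\pi$, all these variables have mean $1/2$, however well the policies cover $\pi$ together.

**The balance heuristic:** The choice $h_i=u_i/U$ (Veach and Guibas 1995) has variance cost $\mathbb E_F[1/U]$. It has been used with adaptive policies (Cornuet et al. 2012; Papini et al. 2019), but it is then not predictable. If $\pi_1=\pi$ and all later policies avoid $\tau_1$, that one trajectory receives weight one.

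**Variance-stabilizing weights:** Hadad et al. (2021), Zhan et al. (2021), and Bibaut et al. (2021) reweight adaptively collected data to obtain asymptotically normal estimates. The idea of spending a weight budget over time appears in the stick-breaking scheme of Hadad et al. These results are asymptotic and require continued exploration.

We combine predictable weights with the logarithmic smoothing of Catoni (2012) and Sakhi et al. (2024).

**Theorem 1.** *Let the weights $h_i$ be predictable, let $\lambda>0$, and define*
$$\hat\rho(h,\lambda):=\frac1\lambda\sum_{i=1}^n\ln(1+\lambda X_i)-\frac L\lambda .$$
*In every instance, each of the following holds with probability at least $1-\delta$, simultaneously for all $n$:*
$$\hat\rho(h,\lambda)\le\mathbb E_\pi[RH],\tag{3}$$
$$\hat\rho(h,\lambda)\ge\mathbb E_\pi[RH]-\lambda\,\mathbb E_\pi\Big[R^2\sum_{i=1}^n h_i^2/u_i\Big]-\frac{2L}{\lambda}.\tag{4}$$

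*Proof.* Let $\mu_i$ and $s_i$ be the two conditional moments in (1). We have $1+x\le e^x$ for all $x$, and $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. Hence
$$\prod_{i\le n}(1+\lambda X_i)e^{-\lambda\mu_i}\qquad\text{and}\qquad\prod_{i\le n}(1+\lambda X_i)^{-1}e^{\lambda\mu_i-\lambda^2s_i}$$
are nonnegative supermartingales starting at one. By Ville's inequality, each ever reaches $1/\delta$ with probability at most $\delta$. Taking logarithms gives (3) and (4). ∎

For a rule $h$, it follows that $\hat\rho(h,\lambda)$ is valid and that, with probability at least $1-\delta$,
$$\rho-\hat\rho(h,\lambda)\le B(F_{\mathcal D},h)+\lambda V(F_{\mathcal D},h)+2L/\lambda.\tag{5}$$

**Remark 1:** The cap can be chosen without splitting the data. For $j\ge0$, apply Thm. 1 to the cap rule at level $2^j$, with $L_j:=\ln((j+1)(j+2)/\delta)$ in place of $L$ and $\lambda=\sqrt{2^jL_j}$. Let $\rho_-$ be the supremum of these bounds. By a union bound it is valid, and with probability at least $1-\delta$, for all $n$,
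$$\rho-\rho_-\le\inf_{j\ge0}\Big\{\Pr\nolimits_\pi(U<2^j)+3\sqrt{L_j/2^j}\Big\}.\tag{6}$$
This requires no assumption on the logger. Its policies may all be deterministic.

**Remark 2:** To select from a finite set $\Pi$ of policies, replace $\delta$ by $\delta/|\Pi|$ and choose the largest bound. With probability at least $1-2\delta$, the chosen policy falls short of each $\pi\in\Pi$ by at most the corresponding right side of (6). Only pooled coverage of the comparator is needed, whereas the guarantees of Jin et al. (2022) involve each episode's own action probabilities.

## The Optimal Bound

Define the *width* of a design by
$$w(F):=\min_{h}\Big\{B(F,h)+\sqrt{L\,V(F,h)}\Big\},\tag{7}$$
where the minimum is over rules. Define $w^0(F)$ in the same way, but allow each $h_i$ to depend on the whole path. Both lie in $(0,1]$. The following is our main result.

**Theorem 2.** *For every $n$ and every nonempty convex set $\mathcal C$ of designs,*
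$$\frac14\sup_{F\in\mathcal C}w(F)\ \le\ G(\mathcal C)\ \le\ 3\sup_{F\in\mathcal C}w(F).\tag{8}$$
*More precisely:*

*(a) There are one rule $h$ and one $\lambda$ such that $\hat\rho(h,\lambda)$ attains the upper bound, in all environments and for all horizons.*

*(b) For every valid bound, every design $F$, and every $\varepsilon<w(F)/4$, there is a multi-armed bandit instance with an oblivious logger in which $F_{\mathcal D}=F$ and $\Pr(\rho_-<\rho-\varepsilon)>1/2$.*

*The inequalities (8) also hold with $G^0$ and $w^0$ in place of $G$ and $w$.*

By part (b), a bound that is safe against adaptive loggers pays the price even on data that were not collected adaptively.

The proof uses a dual formula, proved in the appendix. For a function $\Delta$ of the path, write $\Delta_i:=\mathbb E_F[\Delta\mid u_1,\dots,u_i]$. We extend (7) to finitely supported measures of mass at most one by reading $\mathbb E_F$ as an integral.

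**Lemma 1.** *For every such nonzero measure $F$,*
$$w(F)=\max\Big\{\mathbb E_F[\Delta]\ :\ 0\le\Delta\le1,\ \ \sum_{i=1}^n\mathbb E_F[u_i\Delta_i^2]\le L\Big\}.\tag{9}$$
*The same formula holds for $w^0(F)$ with each $\Delta_i$ replaced by $\Delta$.*

Here $\Delta$ represents a drop in reward. An oblivious logger lets episode $i$ detect $\Delta$ itself. We will construct an adaptive logger under which episode $i$ detects only its average, $\Delta_i$.

*Proof of Thm. 2(a).* Let $\Phi(F,h)$ be the expression minimized in (7), and let $\omega:=\sup_{\mathcal C}w$. The set of rules is convex, and it is compact in the topology of pointwise convergence. For fixed $F$, the function $\Phi(F,\cdot)$ is convex. It is also continuous, because it involves only finitely many values of $h$. For fixed $h$, the function $\Phi(\cdot,h)$ is concave. Under these conditions, the minimax theorem of Fan (1953) gives
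$$\min_h\sup_{F\in\mathcal C}\Phi(F,h)=\sup_{F\in\mathcal C}\min_h\Phi(F,h)=\omega .$$
Take a minimizing rule and $\lambda=L/\omega$. If $F_{\mathcal D}\in\mathcal C$, then $B\le\omega$ and $LV\le(\omega-B)^2$. The right side of (5) is then at most $B+(\omega-B)^2/\omega+2\omega\le3\omega$. ∎

*Proof of Thm. 2(b).*

**The bandit.** For a large integer $M$, let $F_M(u):=\lfloor MF(u)\rfloor/M$. For any $\eta>0$ we eventually have $F_M\ge(1-\eta)F$, and then $w(F_M)\ge(1-\eta)w(F)$ by (7). So $\varepsilon<w(F_M)/4$ for all large $M$. Let $\Delta$ attain (9) for $F_M$.

For each path $u$ in the support of $F$, create $\lfloor MF(u)\rfloor$ distinct *tokens* carrying that path. The bandit has three kinds of arms:

- There are as many *regular* arms as tokens, each with probability $1/M$ under $\pi$.
- For each $u$ in the support of $F$ there is a *spare* arm, with probability $F(u)-F_M(u)$ under $\pi$.
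- There is one *null* arm, with probability zero under $\pi$.

An *assignment*, $\sigma$, is a bijection from regular arms to tokens, and it defines a policy for each episode $i$. A regular arm $a$ has probability $\sigma(a)_i/M$, where $\sigma(a)_i$ is coordinate $i$ of its token's path. The spare arm for $u$ has $u_i$ times its probability under $\pi$. The null arm has the remaining probability, $1-\mathbb E_F[u_i]\ge0$. All rewards are Bernoulli, and spare and null arms have mean $1/2$.

**Two scenarios.** Both begin by drawing a uniformly random assignment $\sigma_0$, so each is a mixture of instances.

In scenario A, every arm has mean $1/2$, and the logger uses $\sigma_0$ throughout. This logger is oblivious, $F_{\mathcal D}=F$, and $\rho=1/2$.

In scenario B, regular arm $a$ has mean $1/2-\Delta(\sigma_0(a))/4$. The performance is therefore
$$\rho_B:=\tfrac12-\tfrac14w(F_M)<\tfrac12-\varepsilon .$$
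In episode $i$ the logger uses the assignment $\sigma_{i-1}$. If the pulled arm $a_i$ is regular, the logger picks $a_i'$ uniformly among the regular arms whose tokens agree with that of $a_i$ in the first $i$ coordinates, including $a_i$ itself. It obtains $\sigma_i$ by swapping the tokens of $a_i$ and $a_i'$. If $a_i$ is not regular, then $\sigma_i=\sigma_{i-1}$.

Let $P_A$ and $P_B$ be the two distributions of $\mathcal D$.

**An approximation to B.** Modify B so that a regular arm's reward in episode $i$ has mean $1/2-\Delta(z_i)/4$, where $z_i:=\sigma_{i-1}(a_i)$ is its current token. Let $Q$ be the resulting distribution of $\mathcal D$. The two processes can be coupled to agree until an arm involved in an earlier swap is pulled. At episode $i$ there are at most $2(i-1)$ such arms. If $u_{\max}$ is the largest coordinate in the support of $F$, then
$$\mathrm{TV}(P_B,Q)\le n^2u_{\max}/M.\tag{10}$$

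Let $\Sigma_i$ be the set of assignments that would produce the observed policies $\pi_1,\dots,\pi_i$. We claim that in the modified process, given the first $i$ episodes of data, $\sigma_i$ is uniform on $\Sigma_i$.

This holds for $i=0$. Suppose that it holds for $i-1$. Conditioning further on $\pi_i$ makes $\sigma_{i-1}$ uniform on $\Sigma_i$. Conditioning on $a_i$ changes nothing, since its distribution depends only on $\pi_i$. If $a_i$ is not regular, the claim follows.

If $a_i$ is regular, let $S$ be the set of regular arms that share its first $i$ coordinates. This set is determined by the observed policies and $a_i$. The token $z_i$ is uniform among the tokens with those coordinates. Given $z_i=z$, the pair $(\sigma_{i-1},a_i')$ is uniform on
$$\{\sigma\in\Sigma_i:\sigma(a_i)=z\}\times S .$$
The swap maps this set bijectively onto $\Sigma_i$, because $a_i'$ is recovered as $\sigma_i^{-1}(z)$. Hence $\sigma_i$ is uniform on $\Sigma_i$, independently of $z_i$ and of the reward. This proves the claim.

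**The divergence.** In scenario A, the assignment $\sigma_0$ is also uniform on $\Sigma_i$ given the first $i$ episodes. So the conditional distributions of the next policy and the next action are the same under $P_A$ and $Q$. Only the rewards of regular arms differ. Under $P_A$ their conditional mean is $1/2$. Under $Q$, averaging over $z_i$ shows that it is $1/2-\Delta_i/4$.

Let $\mathrm{kl}$ denote binary relative entropy. For $x\in[0,1]$,
$$\mathrm{kl}\big(\tfrac12,\tfrac12-\tfrac x4\big)=-\tfrac12\ln\big(1-\tfrac{x^2}4\big)\le\tfrac{x^2}6 .$$
The chain rule and (9) now give
$$\mathrm{KL}(P_A\,\|\,Q)\le\frac16\sum_{i=1}^n\mathbb E_{F_M}[u_i\Delta_i^2]\le\frac L6 .$$

**Conclusion.** Let $E$ be the event $\rho_-\ge1/2-\varepsilon$. Validity gives $P_B(E)\le\delta$. Suppose that $P_A(E)\ge1/2$ for all large $M$. By data processing, (10), and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$,
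$$\frac L6\ge\frac12\ln\frac1{\delta+n^2u_{\max}/M}-\ln2 .$$
Letting $M\to\infty$ gives $L\le\ln8$, which contradicts $\delta\le1/10$. So $P_A(E)<1/2$ for some $M$. The same inequality holds conditionally on some value of $\sigma_0$, and that value gives the required instance. ∎

Parts (a) and (b) imply (8). For oblivious loggers, weights that depend on the whole path are predictable, so the proof of (a) applies to $G^0$ and $w^0$. For the matching lower bound, take $\Delta$ from the formula for $w^0(F_M)$, fix $\sigma_0$, and omit the swaps. Then $\mathrm{KL}(P_A\|P_B)\le\mathbb E_{F_M}[U\Delta^2]/6\le L/6$, and the conclusion follows as before. This completes the proof of Thm. 2.

**Remark 3:** With ample data the width is given by a continued fraction. Suppose that $u_n>0$ on the support of $F$, and define
$$I_n:=u_n,\qquad I_i:=u_i+\frac1{\mathbb E_F[1/I_{i+1}\mid u_1,\dots,u_i]},\qquad V^*:=\mathbb E_F[1/I_1].$$
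Set $m_i:=(1-\sum_{j<i}h_j)/I_i$ and $h_i:=u_im_i$. Then $H=1$, and the recursion makes $(m_i)$ a martingale under $F$. Hence $V(F,h)=\sum_i\mathbb E_F[h_im_n]=V^*$, and $w(F)\le\sqrt{LV^*}$. Equality holds whenever $\Delta=m_n\sqrt{L/V^*}$ is at most one, by (9). Thus $V^*$ replaces the oblivious variance $\mathbb E_F[1/U]$. A martingale condition of this kind also characterizes optimal liquidation with random liquidity (Ankirchner, Jeanblanc, and Kruse 2014).

**Remark 4:** The order of the logs matters. Let $n=k^3$ with $k\ge2$. Suppose that $k^2$ episodes run $\pi$ itself, and that in the others $u_i=0$ on a set $K$ of probability $1/k$ and $u_i=1$ elsewhere. If the on-policy episodes come last, then $u_1$ determines $U$. The balance heuristic is then a rule on the support of the design, and $w\le\sqrt{2L/n}$. If they come first, $\Delta=\mathbf 1_K$ is feasible in (9), and $w\ge n^{-1/3}$.

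## Case Studies

### Pooled Coverage

Suppose that we assume something only about the mixture of the behavior policies. Let $\nu$ be a finitely supported distribution on $[0,\infty)$ with mean at most $n$. Let $\mathcal C_\nu$ be the convex set of designs under which $U$ has distribution $\nu$, and define
$$\kappa(\nu):=\inf_{c>0}\Big\{\nu([0,c))+\sqrt{L/c}\Big\}\in(0,1].$$

**Theorem 3.** *For every such $\nu$, we have $\kappa(\nu)/12\le G(\mathcal C_\nu)\le3\kappa(\nu)$.*

*Proof.* By (2), $w\le\kappa(\nu)$ on $\mathcal C_\nu$. By Thm. 2, it remains to find $F\in\mathcal C_\nu$ with $w(F)\ge\varepsilon:=\kappa(\nu)/3$.

Let $U\sim\nu$. If $\mathbb E[U]=0$, then $w=1$. Otherwise, choose $0=c_0<\dots<c_n=\max U$ such that $\mathbb E[\min\{U,c_i\}]=(i/n)\mathbb E[U]$. Let $F$ be the distribution of the path
$$u_i:=\min\{U,c_i\}-\min\{U,c_{i-1}\}.$$
Then $F\in\mathcal C_\nu$, and the first $i$ coordinates reveal exactly $\min\{U,c_i\}$.

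Put $c:=L/(2\varepsilon^2)$. The definition of $\kappa$ gives $\nu([0,c))\ge3\varepsilon-\sqrt2\varepsilon\ge\varepsilon$. Let $q<c$ be the least number with $\nu([0,q])\ge\varepsilon$. Let $\Delta$ equal one for $U<q$ and zero for $U>q$, and choose its value at $q$ so that $\mathbb E_F[\Delta]=\varepsilon$. We split the sum in (9) into two parts.

On $\{U\ge c_i\}$ we have $u_i=c_i-c_{i-1}$. Also $\Delta_i\le\varepsilon$, because $\Delta$ is nonincreasing in $U$, and $\Delta_i=0$ if $c_i>q$. These terms total at most $q\varepsilon^2\le L/2$.

On $\{U<c_i\}$ we have $\Delta_i=\Delta$, and on each path $u_i>0$ for at most one such $i$. If $\Delta>0$, then $U\le q$. Since $u_i$ is nondecreasing in $U$ and has mean at most one, it is then at most $1/\nu([q,\infty))\le1/(1-\varepsilon)\le3/2$. These terms total at most $3\varepsilon/2\le L/2$.

So $\Delta$ is feasible in (9), and $w(F)\ge\varepsilon$. ∎

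The explicit bound of Remark 1 is therefore optimal for all $\nu$ at once, up to a constant and the iterated logarithm in $L_j$.

**Corollary 1.** *Let $\alpha>0$, $C^\alpha\ge2$, and $n\ge CL$. Let $\mathcal C$ be the set of designs with $\mathbb E_F[(n/U)^\alpha]\le C^\alpha$. Then*
$$\frac1{24}\Big(\frac{CL}n\Big)^{\frac\alpha{2\alpha+1}}\le G(\mathcal C)\le6\Big(\frac{CL}n\Big)^{\frac\alpha{2\alpha+1}}.$$

*Proof.* Put $\gamma:=(CL/n)^{\alpha/(2\alpha+1)}$ and $c:=L/\gamma^2$, so that $(cC/n)^\alpha=\gamma\le1$. Markov's inequality gives $\Pr_F(U<c)\le\gamma$ on the convex set $\mathcal C$. So $w\le2\gamma$ by (2), and Thm. 2 gives the upper bound.

For the lower bound, let $\nu$ have mass $\gamma/2$ at $c$ and the rest at $n\ge c$. Then $\mathbb E[(n/U)^\alpha]\le1+C^\alpha/2\le C^\alpha$, so $\mathcal C_\nu\subseteq\mathcal C$. Also $\kappa(\nu)\ge\min\{\gamma/2,\sqrt{L/c}\}=\gamma/2$. Apply Thm. 3. ∎

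**Remark 5:** For oblivious loggers and any $\alpha\ge1$, the balance heuristic gives $G^0(\mathcal C)\le3\sqrt{CL/n}$. For adaptive loggers, no finite moment suffices for this rate. The usual assumption is $\alpha=1$, which bounds the second moment of the weights under the mixture, and it gives exactly $n^{-1/3}$. If instead $n/U\le C$ everywhere, the cap rule at level $n/C$ gives a gap of $3\sqrt{CL/n}$ for every logger.

### A Known Learning Rule

The logger in the proof of Thm. 2(b) is tailored to its environment and hidden from the analyst. Neither feature is needed for the rate $n^{-1/3}$.

Let $k$ be even. Consider a contextual bandit with $N=2k^2$ equally likely users, actions 0 and 1, and fixed rewards $r(x,a)\in\{0,1\}$. The evaluation policy always takes action 1. The following deterministic logger runs for $n=k^3$ episodes:

1. For the first $k^2$ episodes, it runs the evaluation policy. The users seen in this period form the *cohort*, and they keep action 1 permanently.
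2. Afterwards, a user outside the cohort receives action 0 until it yields reward 0. From then on that user receives action 1.

**Theorem 4.** *Let $k$ be sufficiently large. Suppose that a bound has confidence $1-\delta$ for this one logger, for all reward functions $r$. Then for some $r$, with probability at least $3/4$,*
$$\mathbb E_\pi[n/U]\le3\qquad\text{and}\qquad\rho_-\le\rho-\tfrac1{40}\,n^{-1/3}.$$

*Proof.* Let $p:=1/(10k)$. For $s\in\{0,1\}$, draw $r$ independently across users as follows. With probability $p$ the user is *flagged*, and $r(x,0)=1$ and $r(x,1)=s$. Otherwise $r(x,0)=0$ and $r(x,1)$ is a fair coin. Let $P_s$ be the joint distribution of $r$ and the data.

Let $Z$ consist of the sequence of users, the values $r(x,1)$ in the cohort, the flags outside the cohort, and the values $r(x,1)$ of unflagged users outside the cohort. The data set, including every behavior policy, is a function of $Z$. Moreover,
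$$\rho=\rho_0(Z)+s\,g(Z),$$
where $g(Z)$ is the fraction of all users who are flagged and outside the cohort, and $\rho_0(Z)$ is the contribution of the remaining users.

Given the sequence of users, the parts of $Z$ that belong to different users are independent. Only the cohort rewards have a distribution that depends on $s$. There are at most $k^2$ of them, and they are Bernoulli with mean $(1\pm p)/2$. The relative entropy between the two distributions of $Z$ is thus at most
$$k^2p\ln\frac{1+p}{1-p}\le3k^2p^2=0.03 .$$
By Pinsker's inequality, their total variation distance is below $1/8$. The confidence guarantee gives $P_0(\rho_-\le\rho_0(Z))\ge0.9$. Hence
$$P_1\big(\rho_-\le\rho-g(Z)\big)\ge0.775 .$$

Given the cohort, $Ng(Z)$ is binomial with mean between $Np/2=k/10$ and $Np$. So $p/4\le g(Z)\le2p$ with probability tending to one. Also, every user appears in the first $n/2$ episodes, except with probability at most $2k^2e^{-k/4}$.

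On these two events, flagged users outside the cohort have $U=k^2$, and all other users have $U\ge n/2$. Therefore $\mathbb E_\pi[n/U]\le2+2pk\le3$ and $g(Z)\ge n^{-1/3}/40$. Both conclusions hold with $P_1$-probability at least $3/4$ for large $k$, and hence with that probability for some fixed $r$. ∎

### Small Problems

The last example used many users. We now determine how the price of adaptivity grows with the size of the problem. Consider a contextual bandit whose context distribution is known, which includes every multi-armed bandit. Let $N$ be the number of context-action pairs that $\pi$ can generate.

Adding up one confidence interval per pair, as in the tabular analysis of Madhow et al. (2023), can lose a factor $\sqrt N$ relative to oblivious logging. In adaptive linear regression, a loss of the square root of the dimension is unavoidable (Khamaru et al. 2021). Here the loss is smaller.

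**Theorem 5.** *For these problems there is a single bound, valid for every logger, such that with probability at least $1-\delta$,*
$$\rho-\rho_-\le C_0\,N^{1/4}\ln(2Nn)\;w^0(F_{\mathcal D}),$$
*where $C_0$ is an absolute constant. The exponent $1/4$ cannot be reduced.*

The upper bound is proved in the appendix. The last sentence follows from Thm. 4. There, $w^0(F_{\mathcal D})\le\sqrt{3L/n}$ by the balance heuristic, and for fixed $\delta$ the gap exceeds this by a factor of order $n^{1/6}=(N/2)^{1/4}$.

## Conclusion and Future Work

We have characterized, to within a factor of 12, the tightest lower confidence bounds that adaptively collected trajectories support under any convex coverage assumption. Importance sampling remains sufficient, provided that each trajectory is weighted without reference to later behavior policies. This restriction can change the rate of convergence, and no other method avoids the loss.

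Three questions remain open. First, our constants are not sharp, and for a general convex class the optimal rule comes from a minimax argument. We have made it explicit for pooled coverage and for the designs of Remark 3. Second, coverage here is measured on whole trajectories, which suits arbitrary environments but ignores Markov structure. A counterpart of Thm. 2 for state-action coverage would be valuable. Third, we do not know whether Thm. 5 extends to unknown context distributions or to tabular MDPs.

## Appendix

*Proof of Lemma 1.* Let $W$ be the maximum in (9). For any rule $h$ and any feasible $\Delta$, the Cauchy–Schwarz inequality gives
$$\mathbb E_F[\Delta]=\mathbb E_F[(1-H)\Delta]+\sum_i\mathbb E_F[h_i\Delta_i]\le B(F,h)+\sqrt{LV(F,h)}.$$
So $W\le w(F)$.

For the converse, let $\|\Delta\|:=(\sum_i\mathbb E_F[u_i\Delta_i^2])^{1/2}$, a seminorm on a finite-dimensional space. The constraint $\|\Delta\|\le\sqrt L$ holds strictly at $\Delta=0$. By Lagrange duality, there is an $\eta\ge0$ with
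$$W=\eta\sqrt L+\max_{0\le\Delta\le1}\big\{\mathbb E_F[\Delta]-\eta\|\Delta\|\big\}.$$
Let $\mathcal G$ be the set of sequences $g_i(u_1,\dots,u_i)\ge0$, defined on the support of $F$, that vanish where $u_i=0$ and satisfy $\sum_i\mathbb E_F[u_ig_i^2]\le\eta^2$. This set is compact and convex. Since $\Delta_i\ge0$,
$$\eta\|\Delta\|=\max_{g\in\mathcal G}\sum_i\mathbb E_F[u_ig_i\Delta_i]=\max_{g\in\mathcal G}\mathbb E_F\Big[\Delta\sum_iu_ig_i\Big].$$
The minimax theorem then gives
$$W=\eta\sqrt L+\min_{g\in\mathcal G}\mathbb E_F\Big[\Big(1-\sum_iu_ig_i\Big)_+\Big].$$
Take a minimizer, extend it by zero to all other prefixes, and put $h_i:=\min\{u_ig_i,\ 1-\sum_{j<i}h_j\}$. This is a rule with $1-H=(1-\sum_iu_ig_i)_+$ and $V(F,h)\le\eta^2$. So $w(F)\le W$.

For $w^0$, repeat the argument with all functions depending on the whole path. ∎

*Proof of the upper bound in Thm. 5.* Let $p_x$ be the known probability of the context-action pair $x$ under $\pi$. Coverage depends only on $x$, and $U(x)\le n/p_x$. Put $J:=\lceil\log_2(2Nn^2)\rceil$ and $k:=\lceil\sqrt N\rceil$.

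For $j=1,\dots,J$, let *bucket* $j$ contain the pairs with $2^{-j}<p_x\le2^{1-j}$. Pairs in no bucket have total probability at most $1/n$. Pairs in a bucket have $U(x)\le2^{2J}$. A *level* is one of $2^0,\dots,2^{2J}$.

**The bound.** We use two finite families of predictable weights.

- A member of $\mathcal H_1$ assigns to each bucket either zero weights or the cap rule at one level.
- A member of $\mathcal H_2$ selects at most $kJ$ pairs. To each it assigns the cap rule at some level, multiplied by a number in $\{0,1/n,\dots,1\}$. All other pairs get zero weights.

Counting gives $\ln|\mathcal H_1|=O(J^2)$ and $\ln|\mathcal H_2|=O(\sqrt NJ^2)$. Put $L^{(l)}:=L+\ln(2|\mathcal H_l|)$ for $l=1,2$.

For $h\in\mathcal H_l$, let $\bar V(h):=\sum_xp_x/c_x$, where the sum is over the pairs to which $h$ assigns a level, $c_x$. This number is known in advance and bounds $\mathbb E_\pi[\sum_ih_i^2/u_i]$. Apply Thm. 1 with $L^{(l)}$ in place of $L$ and $\lambda=\sqrt{L^{(l)}/\bar V(h)}$, and call the result $\hat\rho(h)$. If $\bar V(h)=0$, set $\hat\rho(h):=0$.

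Let $\rho_-$ be the largest value of $\hat\rho(h^1)+\hat\rho(h^2)$ over those $(h^1,h^2)\in\mathcal H_1\times\mathcal H_2$ whose realized totals satisfy $H^1+H^2\le1$ at every $x$. This condition can be checked from the behavior policies. By (3) and a union bound, $\rho_-$ is valid. By (4) and a union bound, with probability at least $1-\delta$, all such $(h^1,h^2)$ satisfy
$$\rho-\rho_-\le\mathbb E_\pi[1-H^1-H^2]+3\sqrt{L^{(1)}\bar V(h^1)}+3\sqrt{L^{(2)}\bar V(h^2)}.\tag{11}$$

**The benchmark.** Write $\omega:=w^0(F_{\mathcal D})$ and $t:=L/\omega\ge1$. The constant $\Delta=n^{-1/2}$ is feasible in Lemma 1, so $\omega\ge1/n$.

The weights attaining $w^0$ satisfy $B+tV\le\omega$, and $\sum_ih_i^2/u_i\ge H^2/U$. Considering $H\le1/2$ and $H>1/2$ separately shows that $1-H+tH^2/U\ge\frac14\min\{1,t/U\}$. Hence $\mathbb E_\pi[\min\{1,t/U\}]\le4\omega$, and so
$$\Pr\nolimits_\pi(U<t)\le4\omega,\qquad\sum_{x:\,U(x)\ge t}\frac{p_x}{U(x)}\le\frac{4\omega^2}L.\tag{12}$$

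**The choice of weights.** Call $x$ *eligible* if $U(x)\ge t$. In each bucket, select the $k$ eligible pairs of least coverage, or all eligible pairs if there are fewer than $k$. For a selected pair, let $c_x$ be the largest level not exceeding $U(x)$.

If a bucket has $k$ selected pairs, let $h^1$ use the largest of their levels on that bucket. Otherwise let $h^1$ be zero there. Every eligible pair that lies in a bucket and is not selected then has $H^1=1$.

On each selected pair, let $h^2$ use level $c_x$, with the largest multiplier that keeps $H^1+H^2\le1$. Such a pair has $H^1+H^2\ge1-1/n$. By (12),
$$\mathbb E_\pi[1-H^1-H^2]\le4\omega+2/n\le6\omega,\qquad\bar V(h^2)\le8\omega^2/L.$$

A bucket with $k$ selected pairs has probability at most $2N/k$ times their total probability, and its level is at least each of theirs. Therefore $\bar V(h^1)\le2\sqrt N\,\bar V(h^2)$. Finally, $L^{(1)}/L=O(J^2)$ and $L^{(2)}/L=O(\sqrt NJ^2)$. Each term of (11) is thus $O(N^{1/4}J\omega)$. ∎
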